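# Certifying Inertia with Preconditioned Iterative Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for nonconvex optimization read the inertia of the primal-dual matrix from a factorization. Methods that use iterative solvers with general indefinite preconditioners have had to estimate it or do without it. We give a randomized algorithm that computes the inertia of a real symmetric matrix $K$ of order $n$ from products with $K$ and $M^{-1}$, where $M$ is a nonsingular symmetric preconditioner of known inertia. For every such pair, the probability of returning a wrong answer is at most a prescribed $\delta$. Suppose that $K$ is nonsingular and that a polynomial of degree $m$ separates all but $s$ eigenvalues of $KM^{-1}$ from the negative real axis. Then, with probability at least $1-\delta$, the algorithm answers after $O((s+1)m\log(n\chi/\delta))$ products. Here $\chi$ bounds $K$, $M$, their inverses, and the geometry and resolvent of a separating contour. A further logarithmic factor is needed if $s$ is unknown. The products may carry errors that are inverse polynomial in $n\chi/\delta$, and the remaining arithmetic is assumed exact. A lower bound shows that the factor $sm$ is unavoidable when it is at most of order $n$, even for $M=I$.

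**Key words.** inertia, nonconvex optimization, interior-point methods, indefinite preconditioners, Krylov subspace methods, randomized algorithms

**AMS subject classifications.** 65F08, 65F10, 65F15, 68Q17, 90C26, 90C51

## 1. Introduction.

An interior-point method for a smooth nonconvex program computes its steps from linear systems with a matrix of the form

$$K=\begin{bmatrix}W+\omega I&J^T\\ J&0\end{bmatrix}\in\mathbb R^{n\times n}.\tag{1.1}$$

Here $W$ is the Hessian of the Lagrangian of a barrier subproblem, $J$ is the Jacobian of its $n_c$ constraints, and $\omega\ge0$ is a regularization parameter. Let $\nu(K)$ be the number of negative eigenvalues of $K$. If $K$ is nonsingular, then $W+\omega I$ is positive definite on the null space of $J$ exactly when $\nu(K)=n_c$ [13]. Codes such as IPOPT use this integer to select $\omega$ [22]. At a nondegenerate stationary point it also distinguishes a minimizer from a saddle point.

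A symmetric indefinite factorization supplies $\nu(K)$ at no extra cost, but for very large problems only an incomplete factorization $M$ may be affordable. Schenk, Wächter, and Weiser [20] use $\nu(M)$ as an estimate of $\nu(K)$. Fast convergence of the iterative solver does not validate this estimate. If $K-M$ has rank one and both matrices are nonsingular, then GMRES ends in two steps, yet the two inertias may differ.

Curtis, Schenk, and Wächter [6] avoid the inertia by testing curvature along the computed step, and Chiang and Zavala [5] develop a related approach for filter methods. Such tests support first-order convergence theory, but they do not detect saddle points. For example, minimize $\frac12(x_1^2-x_2^2)$ subject to $x_3=0$. From a feasible point with $0<|x_2|\le|x_1|/2$, the exact Newton step passes the tests of [6], with the parameter values given there, and lands on the saddle point at the origin.

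Other routes to this information need more than a general preconditioner, or deliver less than an exact count.

- Condensed-space and Riccati methods certify the inertia through exact factorizations of smaller or structured matrices [18, 21].
- Projected and doubly augmented conjugate gradient methods use a preconditioner that is positive definite on the space in which they iterate [10, 14].
- Randomized Lanczos tests for definiteness [16] need a definite inner product. Without a definite preconditioner, their cost grows like the square root of a condition number.
- Stochastic trace estimators give approximate eigenvalue counts [8].

In principle, $\nu(K)-\nu(M)$ is determined by the negative real eigenvalues of $KM^{-1}$ and their sign characteristics [12]. When both matrices are indefinite, however, these eigenvalues may be multiple or defective, and Ritz values obey no interlacing theorem. The difficulty is to know that none has been missed.

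This paper shows that an iterative method can deliver the exact inertia together with a guarantee. There are three results.

1. **A certificate** (Theorem 3.1). Two inequalities involving computed residuals imply that $\nu(K)-\nu(M)$ is the winding number of a small computable determinant. The implication fails with probability at most $\delta$. It needs no assumption on the spectrum, on the quality of $M$, or on the solver.
2. **A complexity bound** (Theorem 3.4). Under a spectral separation assumption with $s$ outliers and degree $m$, a block Krylov method obtains the certificate in $O((s+1)m\log(n\chi/\delta))$ products. For given $s$ and $m$, conditioning enters only through the logarithm. This is the order of the usual estimate for a single GMRES solve from the same spectral information, obtained by placing a polynomial root at each outlier as in [4].
3. **A lower bound** (Theorem 4.1). No randomized algorithm improves the factor $sm$, as long as it is at most of order $n$. This holds even if only definiteness is to be decided.

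We know of no earlier method with the first two properties for indefinite preconditioners.

Several ingredients are classical. The winding formula is a finite-dimensional instance of the Birman–Krein formula and of the relation between spectral flow and the Maslov index [2, 19]. Bounding an inverse with one random vector goes back to Dixon [9]. The termination proof uses the randomized range finder of [15], and the lower bound uses the Wishart reduction of Braverman, Hazan, Simchowitz, and Woodworth [3]. The new step is to add a random imaginary term of low rank to the path from $M$ to $K$. This term removes the singularities on the path and leaves the block Krylov space unchanged. One further random vector then certifies the entire path.

Section 2 describes the algorithm, section 3 proves its correctness and bounds its cost, and section 4 proves the lower bound. Section 5 discusses the scope of the results.

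*Notation.* Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $B^T$, $B^*$, and $B^+$ denote the transpose, conjugate transpose, and pseudoinverse. A Gaussian matrix has independent real standard normal entries. Eigenvalues are counted with algebraic multiplicity. Constants hidden in $O(\cdot)$ are absolute, and $\delta\in(0,\frac12]$ throughout.

## 2. An inertia-certifying algorithm.

From now on, $K$ and $M$ are arbitrary real symmetric matrices of order $n$, with $M$ nonsingular, and

$$A:=KM^{-1},\qquad K(t):=(1-t)M+tK\quad(0\le t\le1).$$

The algorithm computes $\nu(K)-\nu(M)$. We first describe the underlying formula and then introduce inexact solves.

### 2.1. A framework with exact solves.

Let $G\in\mathbb R^{n\times b}$, where $b\ge1$ is the *block size*, and define

$$L(t):=K(t)-iGG^T,\qquad S(t):=I+2iG^TL(t)^{-1}G.\tag{2.1}$$

The matrix $L(t)$ is complex symmetric, and it can be nonsingular where $K(t)$ is singular. The matrix $S(t)$ has order $b$.

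The *closure* of a continuous path $\Phi:[0,1]\to\mathbb C^{b\times b}$ is the loop that runs along the segment from $I$ to $\Phi(0)$, then along $\Phi$, and then along the segment from $\Phi(1)$ to $I$. If every matrix on this loop is nonsingular, we write $\operatorname{wind}(\Phi)$ for the winding number of its determinant about zero. Lemma 3.2 below shows that

$$\nu(K)-\nu(M)=\operatorname{wind}(S)\tag{2.2}$$

whenever $K$ and all $L(t)$ are nonsingular. An iterative method must verify this hypothesis and must control the error in $S$ along the whole path.

### 2.2. An algorithm with inexact solves.

Let $g\in\mathbb R^n$ be Gaussian and independent of $G$, and put $\Omega:=[G,g]$. Suppose that some solver has produced a continuous function $X:[0,1]\to\mathbb C^{n\times(b+1)}$ and numbers

$$\xi\ge\max_t\|X(t)\|_F,\qquad \rho\ge\max_t\|\Omega-L(t)X(t)\|_F.\tag{2.3}$$

Let $X_G(t)$ consist of the first $b$ columns of $X(t)$, and set

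$$\widetilde S(t):=I+2iG^TX_G(t).$$

**Inertia test.** *The triple $(X,\xi,\rho)$ is accepted if*

$$\rho\le\delta/3\tag{2.4a}$$

*and*

$$\sigma_{\min}\big(I+\widetilde S(t)\big)>12\,\xi\rho\quad\text{for }t=0\text{ and }t=1.\tag{2.4b}$$

*The answer is then $\operatorname{wind}(\widetilde S)$.*

The test contains no norm of an inverse and no spectral quantity of $K$ or $M$.

One real block Krylov space provides $X(t)$ for all $t$. We measure its cost in *products*. A product takes a real unit vector $v$ and returns real vectors $z$ and $h$ with

$$\|Mz-v\|\le\varepsilon,\qquad\|Kz-h\|\le\varepsilon.\tag{2.5}$$

The tolerance $\varepsilon\ge0$ is known, and the errors are otherwise arbitrary. A product thus consists of one application of the preconditioner and one multiplication by $K$. All other arithmetic is taken to be exact.

Let $V$ have orthonormal columns, and collect the results of the products with these columns in $Z$ and $H$. Then

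$$MZ=V+E_1,\qquad KZ=H+E_2,\qquad\|E_1\|,\|E_2\|\le\sqrt n\,\varepsilon.\tag{2.6}$$

The known matrix

$$N(t):=(1-t)V+tH-iG(G^TZ)$$

therefore satisfies $\|L(t)Z-N(t)\|\le\sqrt n\,\varepsilon$. If $N(t)$ has full column rank on $[0,1]$, we set $C(t):=N(t)^+\Omega$ and $X(t):=ZC(t)$. Then (2.3) holds with

$$\xi=\max_t\|ZC(t)\|_F,\qquad \rho=\max_t\|\Omega-N(t)C(t)\|_F+\sqrt n\,\varepsilon\max_t\|C(t)\|_F.\tag{2.7}$$

Upper bounds within a factor of two of these values may be used instead.

No discretization of $t$ is needed. For real $t$, the entries of $C(t)$ and the squared norms in (2.7) are rational functions. Their coefficients are determined by inner products among the columns of $V$, $Z$, $H$, and $\Omega$. Sturm sequences and Cauchy indices [1] therefore decide the rank condition, bracket the maxima, and give the winding number, without further products.

**Algorithm 2.1** Inertia certification with block size $b$ and parameter $\delta$.

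```
Draw a Gaussian matrix Ω = [G, g]; let V, Z, and H be empty
for k = 1, 2, ... do
    Extend V to an orthonormal basis of range [Ω, V, H]
    if no column was added then stop without an answer
    Perform a product with each new column; append the results to Z and H
    if N(t) has full column rank for all t in [0,1] then
        Compute X, ξ, and ρ as in (2.7)
        if the inertia test (2.4) holds then return its answer
    end if
end for
```

The first $k$ iterations use at most $k(b+1)$ products. When a suitable block size is not known, several are tried with equal budgets.

**Algorithm 2.2** Inertia certification without a prescribed block size.

```
For j = 1, 2, ..., let run j be an independent copy of Algorithm 2.1
    with block size 2^j - 1 and parameter δ/2^j
for T = 2, 4, 8, ... do
    for j = 1, ..., log2(T) do
        Continue run j until it has stopped or completed T/2^j iterations
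        if run j has returned an answer then return that answer
    end for
end for
```

## 3. Algorithm analysis.

We treat correctness first, since it requires no assumptions. We then bound the number of products and consider the use of the algorithm within an interior-point method.

### 3.1. Correctness of the certificate.

**THEOREM 3.1.** *Fix $K$, $M$, and $G$. There is an event of probability at least $1-\delta$, depending only on $g$, on which the following holds. If any triple $(X,\xi,\rho)$ satisfies* (2.3) *and* (2.4), *then $K$ is nonsingular, $\operatorname{wind}(\widetilde S)$ is defined, and*

$$\nu(K)-\nu(M)=\operatorname{wind}(\widetilde S).$$

*Consequently, each of Algorithms* 2.1 *and* 2.2 *returns a wrong answer with probability at most $\delta$.*

The event does not depend on $X$. The solver and its errors may therefore depend on $g$, and the test may be repeated any number of times. We begin with the exact formula.

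**LEMMA 3.2.** *Suppose that $L(t)$ is nonsingular for all $t\in[0,1]$. Then $S(t)$ is unitary, and $I+S(t)$ is nonsingular exactly when $K(t)$ is. In that case,*

$$I+S(t)=2\big(I-iF(t)\big)^{-1},\qquad F(t):=G^TK(t)^{-1}G.\tag{3.1}$$

*If $K$ is nonsingular, then* (2.2) *holds.*

*Proof.* Since $L^*-L=2iGG^T$, we have $L^{-1}-L^{-*}=2iL^{-*}GG^TL^{-1}$. Hence

$$S^*S=I+2iG^T(L^{-1}-L^{-*})G+4G^TL^{-*}GG^TL^{-1}G=I.$$

The identity $\det(I+BC)=\det(I+CB)$ gives

$$\det S(t)=\frac{\det\overline{L(t)}}{\det L(t)},\qquad \det\frac{I+S(t)}2=\frac{\det K(t)}{\det L(t)}.\tag{3.2}$$

This proves the assertion about nonsingularity. If $K(t)$ is nonsingular, then $L(t)K(t)^{-1}G=G(I-iF)$. It follows that $S=(I+iF)(I-iF)^{-1}$, which gives (3.1).

Consider nonsingular matrices $B_1+iB_2$ with $B_1,B_2$ real symmetric and $B_2$ positive semidefinite. Their eigenvalues are nonzero and lie in the closed upper half-plane. Let $\Theta$ be the sum of the arguments of the eigenvalues, each taken in $[0,\pi]$. On this set of matrices, $\Theta$ is continuous and is an argument of the determinant. Put $\theta(t):=\Theta(\overline{L(t)})$. By (3.2), $2\theta(t)$ is a continuous argument of $\det S(t)$.

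Now let $t\in\{0,1\}$, and let $f_1,\dots,f_b$ be the eigenvalues of $F(t)$, which are real. For $a\in[0,1]$,

$$\det\big(K(t)+iaGG^T\big)=\det K(t)\prod_j(1+iaf_j)\ne0.$$

Following $\Theta$ from $a=0$ to $a=1$ yields

$$\theta(t)=\pi\nu(K(t))+\sum_j\arctan f_j.$$

The eigenvalues of $S(t)$ are $\exp(2i\arctan f_j)$. Along the segment from $I$ to $S(t)$, the argument of the determinant therefore changes by

$$2\sum_j\arctan f_j=2\theta(t)-2\pi\nu(K(t)).$$

The total change along the closure of $S$ is

$$[2\theta(0)-2\pi\nu(M)]+[2\theta(1)-2\theta(0)]-[2\theta(1)-2\pi\nu(K)].$$

This equals $2\pi(\nu(K)-\nu(M))$. ∎

*Proof of Theorem* 3.1. Let $t_*$ minimize $\sigma_{\min}(L(t))$ over $[0,1]$, and call the minimum $\sigma_*$. Choose a unit vector $u\in\mathbb C^n$ with $\|u^*L(t_*)\|=\sigma_*$. This vector does not depend on $g$. Its real part or its imaginary part has norm at least $1/\sqrt2$, so

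$$\Pr\{|u^*g|\le2\delta/3\}\le\frac{4\delta}{3\sqrt\pi}<\delta.$$

We work on the complementary event.

Let $(X,\xi,\rho)$ satisfy (2.3) and (2.4). Multiplying the last column of the residual at $t_*$ by $u^*$ gives

$$2\delta/3<|u^*g|\le\sigma_*\xi+\rho.$$

By (2.4a), $\sigma_*\xi>\delta/3\ge\rho$. In particular $\sigma_*>0$, so every $L(t)$ is nonsingular.

Put $R(t):=G-L(t)X_G(t)$. Then

$$\|L(t)^{-1}G\|\le\|X_G(t)\|+\|L(t)^{-1}R(t)\|\le\xi+\rho/\sigma_*\le2\xi.$$

Because $L(t)^T=L(t)$, we have

$$S(t)-\widetilde S(t)=2i\big(L(t)^{-1}G\big)^TR(t).\tag{3.3}$$

Thus $\|S(t)-\widetilde S(t)\|\le\eta:=4\xi\rho$ for all $t$.

By (2.4b), $\sigma_{\min}(I+S(t))>2\eta$ at both endpoints. Lemma 3.2 then shows that $K$ is nonsingular. Since $S(t)$ is unitary, the same inequality gives $\eta<1$. The point of a chord of the unit circle nearest to the origin is its midpoint. Hence, for $t\in\{0,1\}$ and $a\in[0,1]$,

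$$\sigma_{\min}\big((1-a)I+aS(t)\big)\ge\tfrac12\sigma_{\min}(I+S(t))>\eta.$$

Every matrix on the closure of $S$ thus has smallest singular value greater than $\eta$. The closure of $\widetilde S$ is pointwise within $\eta$ of it. The linear homotopy between the two loops therefore consists of nonsingular matrices, and $\operatorname{wind}(\widetilde S)=\operatorname{wind}(S)$. Formula (2.2) proves the first assertion.

For Algorithm 2.1, condition on $G$. For Algorithm 2.2, add the failure probabilities $2^{-j}\delta$ of its runs. ∎

If $\varepsilon=0$ and $K$ is nonsingular, then Algorithm 2.2 returns an answer almost surely. Indeed, for $b\ge n$ the matrix $GG^T$ is almost surely positive definite. Every $L(t)$ is then nonsingular, and the first iteration has $\rho=0$ and passes the test.

### 3.2. The number of products.

The cost depends on how well the spectrum of $A$ can be separated from the negative real axis.

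*Assumption* 3.3. There are integers $0\le s\le n$ and $m\ge1$, a number $\chi\ge1$, a real polynomial $p$ of degree at most $m$, and a bounded open set $\mathcal D\subset\mathbb C$ with the following properties. The set $\mathcal D$ is symmetric about the real axis and is bounded by finitely many disjoint piecewise smooth Jordan curves. Moreover:

(a) The norms $\|K\|$, $\|M\|$, $\|K^{-1}\|$, and $\|M^{-1}\|$ are at most $\chi$.

(b) At most $s$ eigenvalues of $A$ lie outside $\mathcal D$. Also, $|p|\le\frac12$ on $\mathcal D$ and $|p|\ge1$ on $(-\infty,0]$.

(c) The length of $\partial\mathcal D$ is at most $\chi$, and each $\zeta\in\partial\mathcal D$ satisfies

$$|\zeta|\le\chi,\qquad\operatorname{dist}(\zeta,(-\infty,0])\ge1/\chi,\qquad\|(\zeta I-A)^{-1}\|\le\chi.$$

The outliers may be negative, nonreal, multiple, or defective. No gaps among them are required, and the algorithms are given neither $p$ nor $\mathcal D$.

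**THEOREM 3.4.** *There is an absolute constant $c$ with the following property. Put $\mathcal L:=\log_2(n\chi/\delta)$, and suppose that one of these two cases applies.*

(i) *Assumption* 3.3 *holds and $\varepsilon\le(\delta/(n\chi))^c$. Set $T_*:=(s+1)m\mathcal L$.*

(ii) *Assumption* 3.3(a) *holds, $\varepsilon=0$, and $I-A$ has at most $r$ singular values greater than $\frac12$. Set $T_*:=(r+1)\mathcal L^2$.*

*Then Algorithm* 2.1, *with a suitable block size, returns an answer after $O(T_*)$ products with probability at least $1-\delta$. In case* (i) *one may take $b=2s+1$. Algorithm* 2.2 *returns an answer after $O(T_*\log(2T_*))$ products with probability at least $1-\delta$.*

Case (ii) covers preconditioners that are accurate up to a term of low rank, and it involves no resolvent bound.

Both cases follow from two lemmas. In these lemmas, $\beta\ge1$ and $0\le s\le n$ are such that

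$$\begin{gathered}\|K\|,\ \|M\|,\ \|K^{-1}\|,\ \|M^{-1}\|\le\beta,\\ \text{each }K(t)\text{ has at most }s\text{ eigenvalues in }(-1/\beta,1/\beta).\end{gathered}\tag{3.4}$$

We take $b\ge2s+1$ and define

$$\Lambda:=8\beta(n+b)/\delta.$$

Note that $\Lambda\ge16\beta$ and $\Lambda\ge8\beta\sqrt n$.

If $s\ge1$ and a fixed $U\in\mathbb R^{n\times s}$ has orthonormal columns, then $G^TU$ is a $b\times s$ Gaussian matrix. The formula for the mean of an inverse Wishart matrix [17] gives

$$\mathbb E\,\sigma_{\min}(G^TU)^{-2}\le\mathbb E\operatorname{tr}(U^TGG^TU)^{-1}=\frac{s}{b-s-1}\le1.\tag{3.5}$$

When $s=0$, all terms involving $U$ below are omitted.

The first lemma shows that the imaginary term regularizes the whole path.

**LEMMA 3.5.** *Under* (3.4), *with probability at least $1-\delta/2$,*

$$\|\Omega\|_F\le\Lambda\qquad\text{and}\qquad\max_t\|L(t)^{-1}\|\le\Lambda^{21}.\tag{3.6}$$

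*Proof.* Let $U(t)$ contain orthonormal eigenvectors of $K(t)$ for its $s$ eigenvalues of least modulus, chosen measurably in $t$. Put $\psi(t):=1/\sigma_{\min}(G^TU(t))$. We have $\mathbb E\|\Omega\|_F^2=n(b+1)$, and (3.5) gives $\mathbb E\int_0^1\psi^2\,dt\le1$. By Markov's inequality,

$$\|\Omega\|_F\le\Lambda\qquad\text{and}\qquad\int_0^1\psi(t)^2\,dt\le\Lambda^2$$

hold with probability at least $1-\delta/2$. Assume both, and define

$$\tau(t):=\min_{\|x\|=1}\big(\|K(t)x\|^2+\|G^Tx\|^2\big)^{1/2}.$$

Write a minimizer as $x=U(t)a+x'$ with $U(t)^Tx'=0$. By (3.4), $\|x'\|\le\beta\tau(t)$. Where $\psi(t)$ is finite, it follows that

$$\|a\|\le\psi(t)\,\|G^Tx-G^Tx'\|\le\psi(t)(1+\Lambda\beta)\tau(t).$$

Since $1\le\|a\|+\|x'\|$, we obtain $1/\tau\le\Lambda+\Lambda^2\psi$ almost everywhere. Hence

$$\int_0^1\tau(t)^{-2}\,dt\le4\Lambda^6.$$

The function $\tau$ is Lipschitz with constant $\|K-M\|\le\Lambda$. If $\tau\le\Lambda^{-9}$ at some point, then $\tau\le2\Lambda^{-9}$ on a subinterval of length $\Lambda^{-10}$. The integral would then be at least $\Lambda^8/4>4\Lambda^6$. Therefore $\tau>\Lambda^{-9}$ on $[0,1]$.

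Finally, let $x\in\mathbb C^n$ be a unit vector with $\alpha:=\|L(t)x\|\le1$. Then

$$\|G^Tx\|^2=-\operatorname{Im}\,x^*L(t)x\le\alpha,\qquad\|K(t)x\|\le\alpha+\Lambda\sqrt\alpha.$$

Thus $\Lambda^{-18}<\tau(t)^2\le2\Lambda^2\alpha$, and so $\alpha\ge\Lambda^{-21}$. ∎

The second lemma shows that the test is passed once a polynomial in $A$ is small on a subspace of codimension $s$.

**LEMMA 3.6.** *Suppose that* (3.4) *holds and $\varepsilon\le\Lambda^{-60}$. Fix $U\in\mathbb R^{n\times s}$ with orthonormal columns, and a real polynomial $q$ of degree less than $k$ with $|q|\ge1$ on $(-\infty,0]$. Suppose that for every real $\widetilde A$ with $\|\widetilde A-A\|\le\Lambda^2\varepsilon$ there is a real $\widetilde U$ such that*

$$\|\widetilde U-U\|\le\Lambda^{-3},\qquad\|q(\widetilde A)x\|\le\Lambda^{-60}\|x\|\quad\text{for }x\in\ker\widetilde U^T.\tag{3.7}$$

*Then, with probability at least $1-\delta$, Algorithm* 2.1 *returns an answer by iteration $k$.*

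*Proof.* By Lemma 3.5, (3.5), and Markov's inequality, with probability at least $1-\delta$ we have both (3.6) and $\sigma_{\min}(G^TU)\ge2/\Lambda$. The rest of the argument is deterministic.

Suppose that no answer has been returned earlier. Let $V$, $Z$, and $H$ be the matrices at iteration $k$, or at the last iteration that adds a column if the basis stops growing before then. We show that the test holds for these matrices.

*Step 1: the errors as perturbations of the operators.* Define

$$\widetilde A:=A+(H-AV)V^T,\qquad Q:=M^{-1}+(Z-M^{-1}V)V^T.$$

Then $\widetilde AV=H$ and $QV=Z$. By induction on the iterations, $V$ spans

$$\mathcal V:=\operatorname{range}[\Omega,\widetilde A\Omega,\dots,\widetilde A^{k-1}\Omega].$$

By (2.6), $H-AV=AE_1-E_2$ and $Z-M^{-1}V=M^{-1}E_1$. Hence

$$\|\widetilde A-A\|\le\Lambda^2\varepsilon,\qquad\|Q-M^{-1}\|\le\Lambda\varepsilon/8.$$

Put $B(t):=(1-t)I+t\widetilde A-iGG^TQ$, so that $N(t)=B(t)V$. We have $\|B(t)-L(t)M^{-1}\|\le\Lambda^3\varepsilon$ and $\|ML(t)^{-1}\|\le\Lambda^{22}/16$. Therefore

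$$\|B(t)^{-1}\|\le\Lambda^{22},\qquad\|B(t)\|\le\Lambda^3.$$

In particular, $N(t)$ has full column rank and $\|C(t)\|_F\le\Lambda^{23}$. Since $\|Z\|\le\beta+1\le\Lambda/8$, we get $\xi\le\Lambda^{24}$, including the permitted factor of two.

*Step 2: the solutions are close to the Krylov space.* Fix $t$ and let $Y:=B(t)^{-1}\Omega$, so that $\|Y\|_F\le\Lambda^{23}$. Because $G$ is a submatrix of $\Omega$, there is a matrix $C_0$ with

$$\big((1-t)I+t\widetilde A\big)Y=\Omega+iG(G^TQY)=\Omega C_0.$$

If $t=0$, the columns of $Y$ lie in the complexification of $\mathcal V$, and we put $\widehat Y:=Y$.

If $t>0$, put $\lambda_0:=-(1-t)/t\le0$ and write $q(\lambda)-q(\lambda_0)=(\lambda-\lambda_0)q_1(\lambda)$. Then

$$q(\lambda_0)Y=q(\widetilde A)Y-t^{-1}q_1(\widetilde A)\Omega C_0.$$

Take $\widetilde U$ from (3.7). We have $\sigma_{\min}(G^T\widetilde U)\ge2/\Lambda-\Lambda^{-2}\ge1/\Lambda$. The matrix $P:=G(\widetilde U^TG)^+\widetilde U^T$ therefore satisfies

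$$\widetilde U^T(I-P)=0,\qquad\|I-P\|\le1+2\Lambda^2\le\Lambda^3.$$

By (3.7), $\|q(\widetilde A)(I-P)\|\le\Lambda^{-57}$. Define

$$\widehat Y:=\frac{q(\widetilde A)PY-t^{-1}q_1(\widetilde A)\Omega C_0}{q(\lambda_0)}.$$

The range of $P$ is contained in that of $G$, so the columns of $\widehat Y$ lie in the complexification of $\mathcal V$. Since $|q(\lambda_0)|\ge1$, we have $\|Y-\widehat Y\|_F\le\Lambda^{-34}$.

*Step 3: the test.* The matrix $C(t)$ solves a least-squares problem, so

$$\|\Omega-N(t)C(t)\|_F\le\|B(t)(Y-\widehat Y)\|_F\le\Lambda^{-31}.$$

The second term of $\rho$ in (2.7) is at most $\Lambda^{-36}$. Thus $\rho\le\Lambda^{-30}$, again including the factor of two. This proves (2.4a) and gives $\xi\rho\le\Lambda^{-6}$.

For $t\in\{0,1\}$ we have $\|F(t)\|\le\Lambda^3$, so (3.1) gives $\sigma_{\min}(I+S(t))\ge\Lambda^{-3}$. By (3.3) and (3.6), $\|S(t)-\widetilde S(t)\|\le2\Lambda^{22}\rho\le2\Lambda^{-8}$. Consequently,

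$$\sigma_{\min}(I+\widetilde S(t))\ge\Lambda^{-3}-2\Lambda^{-8}>12\Lambda^{-6}\ge12\,\xi\rho.$$

This is (2.4b). ∎

*Proof of Theorem* 3.4. In each case we have an integer $s\le n$, which in case (ii) is defined below. We analyze Algorithm 2.1 for any block size $b\in[2s+1,4s+3]$ and any parameter $\delta'\in[\delta/(8n),\delta]$. The corresponding value of $\Lambda$ satisfies

$$\Lambda\le512\,\beta n^2/\delta.\tag{3.8}$$

*Case* (i). Put $\beta:=\chi^5$. By (3.8), $\log\Lambda=O(\mathcal L)$, and $\varepsilon\le\Lambda^{-60}$ if $c$ is large enough. Let

$$\Pi:=\frac1{2\pi i}\oint_{\partial\mathcal D}(\zeta I-A)^{-1}\,d\zeta.$$

This is a real projector of rank $n-s'$ for some $s'\le s$. We apply the lemmas with $s'$ in place of $s$.

For $\zeta\in\partial\mathcal D$ and $t\in[0,1]$, Assumption 3.3(c) gives

$$|1-t+t\zeta|\ge\max\{1-2t\chi,\ t/\chi\}\ge1/(4\chi^2).$$

The function $\zeta\mapsto1-t+t\zeta$ has no zero in $\overline{\mathcal D}$. For $x\in\operatorname{range}\Pi$, the holomorphic functional calculus therefore gives

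$$x=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{(\zeta I-A)^{-1}}{1-t+t\zeta}\,d\zeta\ \,K(t)M^{-1}x.$$

Hence $\|x\|\le\chi^4\|K(t)M^{-1}x\|$. It follows that $\|K(t)y\|\ge\|y\|/\beta$ on the subspace $M^{-1}\operatorname{range}\Pi$, which has codimension $s'$. This proves (3.4).

Now let $\|\widetilde A-A\|\le\Lambda^2\varepsilon\le\Lambda^{-58}$. On $\partial\mathcal D$ the resolvent of $\widetilde A$ has norm at most $2\chi$. By the resolvent identity, the corresponding projector $\widetilde\Pi$ satisfies

$$\|\widetilde\Pi-\Pi\|\le\chi^3\|\widetilde A-A\|\le\Lambda^{-3}.$$

In particular, $\widetilde\Pi$ and $\Pi$ have the same rank.

Let $U$ be an orthonormal basis of $(\operatorname{range}\Pi)^\perp$, and put $\widetilde U:=(I-\widetilde\Pi)^TU$. Then $\widetilde U-U=(\Pi-\widetilde\Pi)^TU$ has norm at most $\Lambda^{-3}$, so $\widetilde U$ has rank $s'$. The kernel of $\widetilde U^T$ contains $\operatorname{range}\widetilde\Pi$ and has the same dimension, so the two spaces coincide.

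Take $q:=p^\ell$ with $\ell:=\lceil61\log_2\Lambda\rceil$. Cauchy's formula gives

$$\|q(\widetilde A)\widetilde\Pi\|\le\chi^22^{-\ell}\le\Lambda^{-60}.$$

Lemma 3.6 now applies with $k=m\ell+1$. The number of products is at most $(b+1)k=O(T_*)$.

*Case* (ii). Write $I-A=E+R$ with $\|E\|\le\frac12$ and $\operatorname{rank}R\le r$. Put

$$\beta:=2\chi,\qquad\ell:=\lceil60\log_2(512\beta n^2/\delta)\rceil,\qquad s:=\min\{n,\ell r\}.$$

We have $K(t)M^{-1}=I-tE-tR$. Hence $\|K(t)y\|\ge\|y\|/\beta$ on $M^{-1}\ker R$, which has codimension at most $s$. This proves (3.4).

Take $q(\lambda):=(1-\lambda)^\ell$. The matrix

$$q(A)-E^\ell=\sum_{j=0}^{\ell-1}(E+R)^jRE^{\ell-1-j}$$

has rank at most $s$. Choose $U$ so that its range contains the row space of this matrix. On $\ker U^T$ we have $q(A)=E^\ell$, and $\|E^\ell\|\le\Lambda^{-60}$ by (3.8). Since $\varepsilon=0$, Lemma 3.6 applies with $\widetilde U=U$ and $k=\ell+1$. The number of products is at most $(b+1)k=O((\ell r+1)\ell)=O(T_*)$.

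*Algorithm* 2.2. Choose $j$ with $2s+2\le2^j\le4s+4$. The block size and parameter of run $j$ lie in the ranges just treated. With probability at least $1-\delta$, this run answers no later than the first round with $T\ge2^jk$, and that round has $T=O(T_*)$. At the end of a round there are $\log_2T$ runs, each of which has used at most $T$ products. ∎

### 3.3. Inertia control for the nonlinear program.

An optimization method asks for many inertias, and each matrix depends on the earlier answers. A single failure probability can cover the entire computation.

**COROLLARY 3.7.** *Let an optimization method generate a finite or infinite sequence of pairs $(K_j,M_j)$. Suppose that $K_j$ has the form* (1.1) *and that $M_j$ is symmetric and nonsingular with known inertia. Each pair may depend on all earlier computations. Apply Algorithm* 2.2 *to the $j$th pair with fresh random vectors and parameter $\delta/(2j^2)$. Then, with probability at least $1-\delta$, the following hold for every call that returns an answer.*

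(a) *The matrix $K_j$ is nonsingular, and the computed value of $\nu(K_j)$ is exact.*

(b) *The computed value is $n_c$ if and only if $W+\omega I$ is positive definite on $\ker J$.*

(c) *Suppose that the computed value is $n_c$, that $\omega=0$, and that $W$ is the exact Hessian of the Lagrangian at a first-order point of a twice continuously differentiable barrier subproblem. Then that point is a strict local minimizer of the subproblem.*

*Proof.* Condition on the history before call $j$ and apply Theorem 3.1. The failure probabilities sum to less than $\delta$, which proves (a).

Nonsingularity of $K_j$ implies that $J$ has full row rank. If the columns of $Z_J$ form a basis of $\ker J$, then the inertia of $K_j$ is that of $Z_J^T(W+\omega I)Z_J$ together with $n_c$ positive and $n_c$ negative eigenvalues [13]. This proves (b). Part (c) follows from the second-order sufficient conditions. ∎

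The algorithm computes a difference of inertias, so the roles of the two matrices can be exchanged. Suppose that the primal-dual system is solved with a preconditioner that is nonsymmetric or has unknown inertia. One may then let $M$ be the primal-dual matrix, assumed nonsingular, and let $K$ be a symmetric reference matrix of known inertia, such as the matrix certified at the previous iteration. Any solver that attains the residual in (2.5) supplies the products, and Theorems 3.1 and 3.4 apply to this pair.

## 4. Lower bounds.

In this section $M=I$, products are exact, and all other computation is free. Randomization is necessary for any bound below $n$. A deterministic method that makes fewer than $n$ products cannot distinguish $I$ from $I-2uu^T$, where $u$ is a unit vector orthogonal to its queries.

For $s\ge1$ and $\kappa>1$, let $\mathcal C$ be the set of symmetric matrices $K$ of order $n$ such that

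- $\|K\|\le1$ and $\|K^{-1}\|\le s^2\kappa$, and
- at most $s$ eigenvalues of $K$ lie outside $[1/\kappa,1]$.

Let $\mathcal C_0\subset\mathcal C$ consist of the matrices whose exceptional eigenvalues all equal $-1/\kappa$.

Each $K\in\mathcal C$ satisfies Assumption 3.3 with $m=O(\sqrt\kappa)$ and $\chi=O(s^2\kappa)$. To see this, choose a point of $[1/(4\kappa),1/(2\kappa)]$ at distance at least $1/(16s\kappa)$ from the exceptional eigenvalues. Let $\mathcal D$ be the interior of the ellipse through this point with foci $1/\kappa$ and $1$. Every eigenvalue is then at distance at least $1/(16s\kappa)$ from $\partial\mathcal D$. For $p$, take the Chebyshev polynomial of $[1/\kappa,1]$, normalized by $p(0)=1$, with degree a sufficiently large multiple of $\sqrt\kappa$.

Theorem 3.4 thus gives the inertia on $\mathcal C$ in $O(s\sqrt\kappa\log(n\kappa/\delta))$ products. The next result matches this bound up to the logarithm when $s\sqrt\kappa=O(n)$.

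**THEOREM 4.1.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $s\ge1$, $n\ge4s$, and $\kappa\ge\kappa_0$. Suppose that a randomized algorithm makes at most $T$ adaptively chosen products and, with probability at least $3/4$ on each input, either*

(a) *computes $\nu(K)$ for $K\in\mathcal C_0$, or*

(b) *decides whether $K\in\mathcal C$ is positive definite.*

*Then $T\ge c_0\min\{n,s\sqrt\kappa\}$.*

On $\mathcal C_0$ there is at most one distinct outlier, so MINRES halves the residual in $O(\sqrt\kappa\log\kappa)$ steps. Part (a) therefore shows that computing the inertia can cost more than such a solve by a factor of order $s/\log\kappa$.

The proof uses the following form of the reduction in [3].

**LEMMA 4.2.** *Let $Y$ be an $N\times d$ Gaussian matrix with $T\le d\le N$. The output of an algorithm that makes $T$ adaptive products with $YY^T$ can be simulated from independent chi-square variables with $d,d-1,\dots,d-T+1$ degrees of freedom. The simulation uses additional randomness but does not depend on $d$.*

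*Proof.* We use induction on $T$, the case $T=0$ being trivial. Condition on the internal randomness of the algorithm. By orthogonal invariance, we may assume that the first query is a multiple of $e_1$.

Multiply $Y$ on the right by an orthogonal matrix, depending only on its first row, that maps this row to $(\alpha,0,\dots,0)$ with $\alpha\ge0$. This gives

$$YY^T=\begin{bmatrix}\alpha\\ y\end{bmatrix}\begin{bmatrix}\alpha\\ y\end{bmatrix}^T+\begin{bmatrix}0&0\\0&Y_1Y_1^T\end{bmatrix}.$$

Here $\alpha^2$ is chi-square with $d$ degrees of freedom, $y$ is a Gaussian vector, and $Y_1$ is an $(N-1)\times(d-1)$ Gaussian matrix. The three are independent.

The first answer is determined by $(\alpha,y)$, and the law of $y$ does not depend on $d$. Given $(\alpha,y)$, each later answer requires one product with $Y_1Y_1^T$. The induction hypothesis applies to these $T-1$ products. ∎

*Proof of Theorem* 4.1. Take $\kappa_0:=2500^2$ and $N:=\min\{n,\lfloor s\sqrt\kappa/625\rfloor\}$, so that $N\ge4s$. We construct matrices of order $N$ and pad them with an identity block.

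Let $Y$ be an $N\times(N-j)$ Gaussian matrix with $0\le j\le s$. For $0<a<1$, we have

$$\Pr\Big\{\sigma_{\min}(Y)\le\frac{a(j+1)}{e\sqrt N}\Big\}\le a^{j+1},\qquad\Pr\{\|Y\|>4\sqrt N\}\le e^{-2N};$$

see [15, Proposition A.3] and [7, Theorem II.13]. Take $a=1/40$, and note that $(440N)^{-2}\ge2/(s^2\kappa)$. With probability at least $0.97$, the matrix $YY^T/(16N)$ then has $j$ zero eigenvalues and $N-j$ eigenvalues in

$$\Big[\frac{2(j+1)^2}{s^2\kappa},\ 1\Big].\tag{4.1}$$

For (a), let $j\in\{s-1,s\}$ and $K:=YY^T/(16N)-I/\kappa$. By (4.1), with probability at least $0.9$ we have $K\in\mathcal C_0$ and $\nu(K)=j$.

For (b), let $j\in\{0,1\}$ and $K:=YY^T/(16N)-I/(s^2\kappa)$. Apply (4.1) both to $Y$ and to the matrix $Y'$ formed by its first $N-s$ columns. Since $YY^T\succeq Y'Y'^T$, with probability at least $0.9$ we have $K\in\mathcal C$ and $\nu(K)=j$.

In either case the algorithm distinguishes $d$ columns from $d+1$ columns for some $d\ge3N/4\ge3$. It succeeds with probability at least $0.9\cdot0.75=0.675$ under each alternative. The two output distributions therefore have total variation distance at least $0.35$.

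For $i\ge2$ and $x=i/2$, the Kullback–Leibler divergence of the chi-square law with $i$ degrees of freedom from the law with $i+1$ degrees is

$$\log\Gamma(x+\tfrac12)-\log\Gamma(x)-\tfrac12(\log\Gamma)'(x)\le\tfrac18(\log\Gamma)''(x)\le\tfrac18\Big(\frac1x+\frac1{x^2}\Big)\le\frac1{2i}.$$

Suppose that $T\le d/4$. Then the divergence between the two sequences of variables in Lemma 4.2 is at most $T/(2(d-T+1))\le1/6$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/12}<0.29$. The simulation cannot increase this distance, which is a contradiction. Hence $T>d/4\ge3N/16$. ∎

## 5. Conclusion and final remarks.

An exact factorization is not needed to obtain the inertia of a symmetric matrix. Given a nonsingular symmetric preconditioner of known inertia, a residual test certifies the exact value with any prescribed failure probability. Under the hypotheses of Theorem 3.4, the cost is governed by the outliers and by the separation of the remaining spectrum from the negative real axis. The dependence on these two quantities is optimal up to logarithmic factors. A matrix-free method such as that of [6] can thus obtain the same convexity information as a method based on factorizations.

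The results have several limits. They are theoretical, and no numerical experiments are reported. Errors are allowed in the products, but rounding in the orthogonalization and in the small projected problems has not been analyzed. The exponent $60$ in Lemma 3.6 is crude, although it appears only in the sufficient conditions for termination and not in the test. A singular $K$ produces no answer outside the failure event, so an implementation needs a budget after which it regularizes. Corollary 3.7 certifies second-order conditions but does not by itself make an optimization method converge to a minimizer.

Finally, Algorithm 2.1 stores its Krylov basis. Theorem 3.1 applies equally to approximations produced by short recurrences, such as the symmetric QMR method [11] used in [6], but Theorem 3.4 does not cover them.

## REFERENCES

[1] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

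[2] M. Sh. Birman and M. G. Krein, *On the theory of wave operators and scattering operators*, Dokl. Akad. Nauk SSSR, 144 (1962), pp. 475–478.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the 33rd Conference on Learning Theory, 2020.

[4] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[5] N.-Y. Chiang and V. M. Zavala, *An inertia-free filter line-search algorithm for large-scale nonlinear programming*, Comput. Optim. Appl., 64 (2016), pp. 327–354.

[6] F. E. Curtis, O. Schenk, and A. Wächter, *An interior-point algorithm for large-scale nonlinear optimization with inexact step computations*, SIAM J. Sci. Comput., 32 (2010), pp. 3447–3475.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

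[8] E. Di Napoli, E. Polizzi, and Y. Saad, *Efficient estimation of eigenvalue counts in an interval*, Numer. Linear Algebra Appl., 23 (2016), pp. 674–692.

[9] J. D. Dixon, *Estimating extremal eigenvalues and condition numbers of matrices*, SIAM J. Numer. Anal., 20 (1983), pp. 812–814.

[10] A. Forsgren, P. E. Gill, and J. D. Griffin, *Iterative solution of augmented systems arising in interior methods*, SIAM J. Optim., 18 (2007), pp. 666–690.

[11] R. W. Freund and F. Jarre, *A QMR-based interior-point algorithm for solving linear programs*, Math. Program., 76 (1997), pp. 183–210.

[12] I. Gohberg, P. Lancaster, and L. Rodman, *Indefinite Linear Algebra and Applications*, Birkhäuser, Basel, 2005.

[13] N. I. M. Gould, *On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem*, Math. Program., 32 (1985), pp. 90–99.

[14] N. I. M. Gould, M. E. Hribar, and J. Nocedal, *On the solution of equality constrained quadratic programming problems arising in optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 1376–1395.

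[15] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[16] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[18] F. Pacaud, S. Shin, A. Montoison, M. Schanen, and M. Anitescu, *Condensed interior-point methods for scalable nonlinear programming on GPUs*, preprint, arXiv:2405.14236, 2024.

[19] J. Robbin and D. Salamon, *The spectral flow and the Maslov index*, Bull. London Math. Soc., 27 (1995), pp. 1–33.

[20] O. Schenk, A. Wächter, and M. Weiser, *Inertia-revealing preconditioning for large-scale nonconvex constrained optimization*, SIAM J. Sci. Comput., 31 (2008), pp. 939–960.

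[21] J. Sousa-Pinto and D. Orban, *Dual-regularized Riccati recursions for interior-point optimal control*, preprint, arXiv:2509.16370, 2025.

[22] A. Wächter and L. T. Biegler, *On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming*, Math. Program., 106 (2006), pp. 25–57.
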